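# On the Greedy Algorithm for Sharp Submodular Functions: A Proof by Adding Areas

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm finds a $1-1/e$ fraction of the maximum of a monotone submodular function under a cardinality constraint, and it often finds much more. Pokutta, Singh and Torrico proposed *sharpness* as an explanation and proved the factor $1-(1-\theta/c)^{1/\theta}$ for $(c,\theta)$-sharp functions. Their proof bounds the solution of a nonlinear recurrence.

In this work, we prove their theorem without the recurrence. At each greedy step, the optimality gap sweeps an area of at least $1/(kc)$ under the curve $t^{\theta-1}$, and adding the $k$ areas gives the result. The same inequality yields their three other guarantees for exact sharpness. A change of curve gives a better factor when $c>1$.

## 1 Introduction

Choosing $k$ elements to maximize a monotone submodular function is a basic model of subset selection. The greedy algorithm achieves a factor of $1-1/e$ for this problem (Nemhauser et al., 1978), and polynomially many value queries cannot guarantee a larger constant (Nemhauser and Wolsey, 1978). On real data, however, greedy solutions tend to be nearly optimal. To account for this, Pokutta, Singh and Torrico (2020) carried the notion of *sharpness* over from continuous optimization and showed that the guarantee improves as the function becomes sharper.

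The classical bound has a proof of a few lines, whereas most of the proof for sharp functions is spent on a recurrence. Is this extra work necessary? We show that it is not, provided that progress is measured on the right scale.

The contributions of this work are: (1) a self-contained proof of the main theorem of Pokutta et al., consisting of three inequalities and a sum; (2) proofs of its dynamic and submodular variants from the same step; and (3) as a by-product, a better factor for $c>1$.

### 1.1 Problem Formulation

Let $V$ be a finite set and let $f:2^V\to\mathbb R_+$. Write $S+v:=S\cup\{v\}$ and $f_S(v):=f(S+v)-f(S)$. Throughout, $f$ is *monotone* and *submodular*, that is, $f_A(v)\ge f_B(v)\ge0$ whenever $A\subseteq B$ and $v\notin B$. For an integer $1\le k\le|V|$, the problem is

$$\mathrm{OPT}:=\max\{f(S):\ |S|\le k\}.\tag{P}$$

We denote by $S^g$ the output of the greedy algorithm (Algorithm 1), with ties broken arbitrarily. We assume $\mathrm{OPT}>0$, since otherwise every feasible set is optimal.

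### 1.2 Our Contributions and Results

The definitions and theorems in this subsection are due to Pokutta et al. (2020). Our contribution is their proofs.

#### 1.2.1 Monotonic Sharpness

Let $c\ge1$ and $\theta\in[0,1]$.

**Definition 1 (Monotonic Sharpness).** The function $f$ is *$(c,\theta)$-monotonic sharp* if (P) has an optimal solution $S^*$ such that every $S$ with $|S|\le k$ satisfies

$$\sum_{v\in S^*\setminus S}f_S(v)\ \ge\ \left(\frac{|S^*\setminus S|}{kc}\right)^{1/\theta}\mathrm{OPT}.\tag{1}$$

**Theorem 1.** *If $f$ is $(c,\theta)$-monotonic sharp, then*

$$f(S^g)\ \ge\ \left[1-\left(1-\frac\theta c\right)^{1/\theta}\right]\mathrm{OPT}.$$

At $\theta=0$, we regard (1) as imposing no condition, and we read every approximation factor as its limit. Here the limit is $1-e^{-1/c}$.

The parameters may also depend on the size of $S$. Let $c_i\ge1$ and $\theta_i\in[0,1]$ for $0\le i<k$.

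**Definition 2 (Dynamic Monotonic Sharpness).** The function $f$ is *dynamic monotonic sharp* with these parameters if, for some optimal $S^*$, every $S$ with $|S|=i<k$ satisfies (1) with $(c,\theta)=(c_i,\theta_i)$.

**Theorem 2.** *If $f$ is dynamic monotonic sharp, then $f(S^g)\ge(1-\rho_k)\,\mathrm{OPT}$, where*

$$\rho_0:=1,\qquad\rho_{i+1}:=\left(\rho_i^{\theta_i}-\frac{\theta_i}{kc_i}\right)^{1/\theta_i}.$$

Writing out $\rho_k$ gives the nested expression in the original statement.

#### 1.2.2 Submodular Sharpness

The second notion uses the value that $S$ lacks instead of the number of optimal elements that it lacks.

**Definition 3 (Submodular Sharpness).** The function $f$ is *$(c,\theta)$-submodular sharp* if, for some optimal $S^*$, every $S\not\supseteq S^*$ with $|S|\le k$ satisfies

$$\max_{v\in S^*\setminus S}f_S(v)\ \ge\ \frac1{kc}\,[\mathrm{OPT}-f(S)]^{1-\theta}\,\mathrm{OPT}^\theta.\tag{2}$$

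*Dynamic submodular sharpness* is obtained by letting the parameters depend on $|S|$, as in Definition 2.

**Theorem 3.** *The guarantee of Theorem 1 holds under submodular sharpness, and that of Theorem 2 holds under dynamic submodular sharpness.*

We prove Theorems 1 and 2 in Section 2 and Theorem 3 in Section 3. Section 4 contains the improved factor.

### 1.3 Related Work

The closest work is Pokutta et al. (2020), and all our comparisons and theorem numbers refer to its arXiv version. We know of no other proof of Theorem 1. Balkanski et al. (2021) restate the dynamic guarantee and use it as an experimental benchmark. The three facts that we use about a greedy step also appear in the original proof, and two of them go back to Nemhauser et al. (1978).

**Rescaling the gap.** Measuring a decreasing quantity by the integral of the reciprocal of its guaranteed progress is a standard device, and it is not ours. In continuous optimization, this integral is the *desingularizing function* of a Kurdyka–Łojasiewicz inequality. Bolte et al. (2017, Theorem 5) relate that function to sharpness in the convex setting. In the analysis of algorithms, the integral appears in the bound of Karp, Upfal and Wigderson (1988) and in the variable drift theorem (Mitavskiy et al., 2009; Johannsen, 2010). The version nearest to our argument is the fixed-budget theorem of Kötzing and Witt (2020, Theorem 7). We borrow this idea but invoke none of these results.

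## 2 Analysis of Monotonic Sharpness

We begin with the algorithm and some notation.

> **Algorithm 1** Greedy (Nemhauser et al., 1978)
>
> 1. Set $S_0:=\emptyset$.
> 2. For $i=0,\dots,k-1$, choose $v\in V\setminus S_i$ maximizing $f_{S_i}(v)$ and set $S_{i+1}:=S_i+v$.
> 3. Return $S^g:=S_k$.

In all the proofs, we scale $f$ so that $\mathrm{OPT}=1$ and write $r_i:=1-f(S_i)$ for the gap after $i$ steps. If $r_k=0$, then $S^g$ is optimal. So we may assume that $1\ge r_0\ge\dots\ge r_k>0$.

*Proof of Theorem 1.* Fix $i<k$, and let $T:=S^*\setminus S_i$ and $\sigma:=\sum_{v\in T}f_{S_i}(v)$. Submodularity and monotonicity give

$$\sigma\ \ge\ f(S_i\cup T)-f(S_i)\ \ge\ r_i\ >\ 0.$$

In particular, $T\ne\emptyset$. The greedy gain $r_i-r_{i+1}$ is at least the average marginal value $\sigma/|T|$. Since $t^{\theta-1}$ is non-increasing in $t$,

$$
\begin{aligned}
\int_{r_{i+1}}^{r_i}t^{\theta-1}\,dt\ &\ge\ (r_i-r_{i+1})\,\sigma^{\theta-1}&&\qquad(t\le r_i\le\sigma)\\
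&\ge\ \frac{\sigma^\theta}{|T|}&&\qquad\text{(greedy gain)}\\
&\ge\ \frac1{kc}.&&\qquad\text{(sharpness, or $|T|\le k$ if $\theta=0$)}
\end{aligned}\tag{3}
$$

Adding the $k$ areas gives $\int_{r_k}^1t^{\theta-1}\,dt\ge1/c$. For $\theta>0$, the integral equals $(1-r_k^\theta)/\theta$, so $r_k\le(1-\theta/c)^{1/\theta}$. For $\theta=0$, it equals $\ln(1/r_k)$, so $r_k\le e^{-1/c}$. $\qquad\square$

Taking $(c,\theta)=(1,0)$, the same lines prove the classical factor $1-1/e$ for every monotone submodular function.

**Contrasting the Two Proofs.** Pokutta et al. combine the same three facts into a recurrence, which in our notation reads $r_{i+1}\le r_i-r_i^{1-\theta}/(kc)$. They then compare the greedy values with an explicit sequence. For $0<\theta<1$, the right-hand side of the recurrence is not monotone in $r_i$, and the comparison takes four further steps:

1. Differentiate the update map to find an interval on which it is increasing.
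2. Check that the comparison sequence stays in that interval.
3. Prove that a second auxiliary function is convex, in order to compare the sequence with its image under the map.
4. Conclude by induction.

The proof above needs none of these steps. It never iterates the update map, and its only analytic estimate is that the area under a non-increasing curve is at least that of an inscribed rectangle. The factor comes out of the integral and need not be known in advance.

### 2.1 Dynamic Monotonic Sharpness

Inequality (3) uses sharpness only at $S_i$, so the curve may change from one step to the next.

*Proof of Theorem 2.* The definition of $\rho_{i+1}$ is equivalent to

$$\int_{\rho_{i+1}}^{\rho_i}t^{\theta_i-1}\,dt=\frac1{kc_i}.\tag{4}$$

The integrand is at least $1$ on $(0,1]$. Hence, if $1/k\le\rho_i\le1$, equation (4) has a unique solution $\rho_{i+1}\in[\rho_i-1/k,\rho_i]$. It follows that every $\rho_i$ is well defined and lies in $[1-i/k,1]$.

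We have $r_0\le\rho_0$. Suppose that $r_i\le\rho_i$ but $r_{i+1}>\rho_{i+1}$. Then $[r_{i+1},r_i]$ is a proper subinterval of $[\rho_{i+1},\rho_i]$, so the integral of $t^{\theta_i-1}$ over it is less than $1/(kc_i)$. This contradicts (3) with parameters $(c_i,\theta_i)$. Therefore $r_k\le\rho_k$. $\qquad\square$

**Observation 1.** In the dynamic case, the original proof asserts the interval condition of step 2 only for sufficiently large $k$. The argument above applies to every $k\ge1$.

## 3 Analysis of Submodular Sharpness

Here the hypothesis bounds the area of the inscribed rectangle directly.

*Proof of Theorem 3.* Since $r_i>0$, we have $S_i\not\supseteq S^*$. The greedy rule and (2) give $r_i-r_{i+1}\ge r_i^{1-\theta}/(kc)$, and so

$$\int_{r_{i+1}}^{r_i}t^{\theta-1}\,dt\ \ge\ (r_i-r_{i+1})\,r_i^{\theta-1}\ \ge\ \frac1{kc}.$$

In the dynamic case, the same holds with $(c_i,\theta_i)$. This is the conclusion of (3), from which Theorems 1 and 2 were derived. $\qquad\square$

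## 4 Extensions

Nothing in this section is needed for the proofs above.

### 4.1 A Better Factor for $c>1$

When $c>1$ and the gap is large, the classical estimate of the greedy gain is better than the one given by sharpness. We can use both by taking the lower of two curves.

**Theorem 4.** *Let $\theta\in(0,1]$ and $1\le c\le e^\theta$. If $f$ is $(c,\theta)$-monotonic sharp or $(c,\theta)$-submodular sharp, then*

$$f(S^g)\ \ge\ \left[1-\left(\frac{1-\theta+\ln c}{c}\right)^{1/\theta}\right]\mathrm{OPT}.$$

*Proof.* With $\sigma$ and $T$ as in Section 2, we always have $r_i-r_{i+1}\ge\sigma/|T|\ge r_i/k$. We also have $r_i-r_{i+1}\ge r_i^{1-\theta}/(kc)$. This follows from (2) in the submodular sharp case, and from (3) and $\sigma\ge r_i$ in the monotonic sharp case. Thus the non-increasing function $w(t):=\min\{1/t,\ c\,t^{\theta-1}\}$ satisfies

$$\int_{r_k}^1w(t)\,dt\ \ge\ \sum_{i<k}(r_i-r_{i+1})\,w(r_i)\ \ge\ 1.$$

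Let $\tau:=c^{-1/\theta}\in[1/e,1]$. Since $w(t)\le1/t$, the last display gives $r_k\le1/e\le\tau$. Splitting the integral at $\tau$,

$$1\ \le\ \int_{r_k}^\tau c\,t^{\theta-1}\,dt+\int_\tau^1\frac{dt}t\ =\ \frac{1-c\,r_k^\theta+\ln c}{\theta}.$$

Solving for $r_k$ proves the claim. $\qquad\square$

This factor exceeds that of Theorem 1 when $c>1$, because $1+\ln c<c$. It exceeds $1-1/e$ when $c<e^\theta$, because $1+x<e^x$ for $x=\ln c-\theta\ne0$. For example, at $(c,\theta)=(2,1)$ the guarantee rises from $1/2$ to $1-\frac12\ln2>0.65$.

The threshold $e^\theta$ cannot be raised. To see this, we use the classical coverage instance, in which Pokutta et al. (2020, Section 2.2) already encountered the quantity $e^\theta$.

**Proposition 1.** *For every $k\ge2$, there is an instance that is $(c,\theta)$-monotonic sharp for all $\theta\in(0,1]$ and $c\ge e^\theta$, and on which some greedy run has value $[1-(1-1/k)^k]\,\mathrm{OPT}$.*

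*Proof.* Let $V$ consist of the following subsets of $\{1,\dots,k\}^k$: the sets $A_j=\{x:x_j=1\}$ for $1\le j<k$, and the sets $B_j=\{x:x_k=j\}$ for $1\le j\le k$. Let $f(S)$ be the fraction of points covered by $S$, and put $q:=1-1/k$. The family $S^*=\{B_1,\dots,B_k\}$ is optimal and has value $1$.

If $S$ contains $a$ of the $A_j$ and omits $\ell$ of the $B_j$, then $f(S)=1-q^a\ell/k$. Since $q^a\ge q^{k-1}\ge1/e\ge c^{-1/\theta}$ and $\ell\le k$,

$$\sum_{v\in S^*\setminus S}f_S(v)=q^a\,\frac\ell k\ \ge\ \left(\frac\ell{kc}\right)^{1/\theta}.$$

Until some $B_j$ is chosen, all remaining sets have the same marginal value $q^a/k$. The greedy algorithm may therefore take all the $A_j$ first, and it then ends with value $1-q^k$. $\qquad\square$

Thus, for $\theta>0$, monotonic sharpness guarantees greedy a constant above $1-1/e$, independent of $k$, exactly when $c<e^\theta$.

### 4.2 Approximate Sharpness

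Theorem 5 in the arXiv version of Pokutta et al. concerns a relaxation of (1), in which $f_S(v)$ is replaced by $f_S(v)+\delta f(S)$ for some $\delta\in[0,1-1/k]$. It asserts the factor

$$\frac{1-(1-\delta)^{1/\theta}(1-\theta/c)^{1/\theta}}{1-\delta+\delta kc}.$$

We do not reprove this extension, because it fails as stated. Take $k=2$, $c=3$ and $\delta=1/100$. The instance of Proposition 1 satisfies (1), and hence its relaxation, for every $\theta\in(0,1]$. As $\theta\to0$, the asserted factor tends to $20/21$, while a greedy run has value $3/4$. Theorems 1–3 above are unaffected.
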